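# Near-Optimal Complexity of a Simulated Annealing Algorithm for Lipschitz Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of iterations that simulated annealing needs to find an $\epsilon$-optimal point in a fixed convex body $X\subset R^d$. The temperature is proportional to the gap between the current function value and a lowered record, as in Locatelli (2000). It is combined with steps of all dyadic sizes and a power-law acceptance function. For every $L$-Lipschitz objective $f$, the expected number of iterations is at most $\int_X (L/\max\{f-f^*,\epsilon\})^d$, up to logarithmic factors and a constant depending on $X$. Neither $f^*$ nor $L$ has to be known, and barrier heights play no role. The same integral governs branch and bound, and no algorithm improves on it by more than logarithmic factors on all local perturbations of $f$. Feedback from function values is essential. If steps are isotropic and unimodal, and tuning uses $f$ only through past acceptances and rejections, then no cooling schedule achieves even a polynomial in the integral and $\log(1/\epsilon)$.

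**Key words:** Simulated annealing; Lipschitz optimization; Cooling schedule; First hitting time; Instance-dependent complexity

## 1. Introduction

Simulated annealing, which originates in [7] and [15], is one of the most widely used methods for approximating

$$f^*=\min_{x\in X}f(x),\qquad X\subset R^d .$$

Its users want to know how long it takes to reach the set

$$B_\epsilon=\{x\in X: f(x)\le f^*+\epsilon\},$$

and whether another method would have been much faster. The algorithms considered here have the following form.

1. Choose $X_0=Y_0\in X$ and set $k=0$.
2. Compute the record $f_k^*=\min_{j\le k}f(Y_j)$ and a temperature $c_k$.
3. Draw a candidate $X_{k+1}$ around $Y_k$.
4. If $X_{k+1}\in X$, set $Y_{k+1}=X_{k+1}$ with probability $A(Y_k,X_{k+1},c_k)$. In all other cases set $Y_{k+1}=Y_k$.
5. Increase $k$ by one and return to Step 2.

The classical acceptance function is the Metropolis function $\exp\{-[f(X_{k+1})-f(Y_k)]^+/c_k\}$. We measure performance by the first hitting time $T_\epsilon=\min\{k:X_k\in B_\epsilon\}$.

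Following Bohachevsky, Johnson and Stein [4], Locatelli [17] studied the schedule

$$c_k=\alpha[f(Y_k)-f_k^*+t_k]^g . \tag{1}$$

He proved convergence in probability for suitable $g$ and logarithmically decreasing $t_k$. His candidates have a bounded density, so each of them falls in $B_\epsilon$ with probability at most a constant times the volume of this set. Such an algorithm cannot beat pure random search by more than a constant factor.

The available quantitative results need further structure or information. Hitting times are bounded in [18] when $f^*$ is known. Convex problems are treated in [14] and certain fractal landscapes in [20]. Tikhomirov [21, 22] obtains bounds of logarithmic type in $1/\epsilon$ for nonsingular objectives, with constants depending on the objective. State-dependent noise gives algebraic rates in [10], under local strong convexity, and exponential rates in [3], for Morse functions with known $f^*$. The difficulty of replacing $f^*$ by the record is discussed in [11]. In the general theory, from [12] to [16], the cost is governed by energy barriers.

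For deterministic methods a much sharper picture is known. The cost of finding and certifying an $\epsilon$-optimal point of a Lipschitz function is, up to constants and a logarithm,

$$\int_X\frac{dx}{(f(x)-f^*+\epsilon)^d}. \tag{2}$$

The integral appears in [13] for $d=1$, and the general result is in [2]. Related bounds without knowledge of the smoothness are given in [19]. These methods maintain a growing partition of $X$ or a global model of $f$.

We show that simulated annealing with the schedule (1) and $g=1$ reaches $B_\epsilon$ within the budget (2), up to constants and logarithmic factors, on every Lipschitz function. This requires a suitable candidate distribution and acceptance function. The only information about $f$ that guides the algorithm is the current value and the record. No such guarantee appears to have been known for an annealing algorithm.

Section 2 describes the algorithm and the assumptions, which also cover Hölder functions and a class of smooth functions. Section 3 proves the upper bounds. Section 4 shows that they are nearly optimal, and that annealing with a classical cooling schedule cannot come within any fixed power of them. The longer proofs are in the Appendix.

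## 2. The algorithm and the assumptions

Let $S(x,R)$ be the closed ball with center $x$ and radius $R$. A *sweep* with parameters $\alpha,t_0>0$ and positive integers $J,n,\ell$ consists of $J$ stages of $n$ iterations each. It uses the following three rules.

The candidate $X_{k+1}$ is uniform in $S(Y_k,2^{-i})$, where $i$ is drawn uniformly from $\{0,\dots,\ell-1\}$ at each iteration.

The temperature is (1) with $g=1$, and $t_k$ is halved after each stage. Counting $k$ from the start of the sweep,

$$c_k=\alpha[f(Y_k)-f_k^*+t_k],\qquad t_k=t_02^{-\lfloor k/n\rfloor}. \tag{3}$$

The acceptance function is

$$A(Y_k,X_{k+1},c_k)=\left(1+\frac{\alpha[f(X_{k+1})-f(Y_k)]^+}{c_k}\right)^{-1/\alpha}. \tag{4}$$

When several sweeps are run in succession, each inherits the current point and the record.

The function (4) is due to Tsallis and Stariolo [23]. If $G$ has the Gamma distribution with shape $1/\alpha$ and unit scale, then $E[e^{-Gv}]=(1+v)^{-1/\alpha}$ for $v\ge0$. Thus one may equally use the Metropolis function, provided that $\alpha$ in (3) is replaced at each iteration by an independent copy of $1/G$.

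The other ingredients also have precedents. Steps on many scales are used in [21, 22]. If the record is frozen, (3) and (4) give the Metropolis algorithm for a logarithmic transform of $f$, studied on finite spaces in [6] and [9]. Invariant densities that are negative powers of $f-f^*$ also occur in [3].

The first assumption concerns the feasible region. The condition on the diameter only fixes the unit of length.

**ASSUMPTION 1.** *$X$ is a compact convex set with nonempty interior and diameter 1.*

We write $m$ for Lebesgue measure, $\mu$ for the uniform probability measure on $X$, and $\kappa=m(S(0,1))/m(X)\ge1$.

The second assumption is a variant of the weak Lipschitz condition of [5].

**ASSUMPTION 2.** *The function $f$ is Borel and attains its minimum at some $x^*\in X$. There are $L>0$ and $\beta\in(0,2]$ such that $h=f-f^*$ satisfies*

$$h(y)\le 2h(x)+L\|y-x\|^\beta\qquad\forall x,y\in X. \tag{5}$$

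Nothing is assumed about the number, position or depth of the minima. Taking $x=x^*$ gives $h(y)\le L\|y-x^*\|^\beta\le L$.

Put $s=d/\beta$. For $0<\epsilon\le L$ define

$$N(\epsilon)=\int_X\left(\frac{L}{\max\{h(x),\epsilon\}}\right)^s\mu(dx),\qquad K(\epsilon)=\sup_{\epsilon\le\eta\le L}\mu(B_\eta)\left(\frac L\eta\right)^s . \tag{6}$$

For $\beta=1$, $N(\epsilon)$ is a normalized version of (2).

**OBSERVATION 1.** *Let Assumption 1 hold.*

*(a) Assumption 2 holds if $f$ is Hölder with exponent $\beta\le1$ and constant $L$. It holds with $\beta=2$ if $f$ has an $L$-Lipschitz gradient on $R^d$ and attains its unconstrained minimum in $X$.*

*(b) Under Assumption 2,*

$$1+s\log(L/\epsilon)\le N(\epsilon)\le K(\epsilon)\,[1+s\log(L/\epsilon)]. \tag{7}$$

*Proof.* The Hölder case is immediate. In the smooth case, a gradient step of size $1/L$ shows that $\|\nabla f(x)\|^2\le2Lh(x)$. Hence, with $r=\|y-x\|$,

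$$h(y)\le h(x)+r\sqrt{2Lh(x)}+Lr^2/2\le2h(x)+Lr^2 .$$

For (b), Fubini's theorem gives

$$N(\epsilon)=1+s\int_\epsilon^L\mu(B_\eta)(L/\eta)^s\,\frac{d\eta}\eta .$$

Moreover $B_\eta\supseteq x^*+(\eta/L)^{1/\beta}(X-x^*)$, so $1\le\mu(B_\eta)(L/\eta)^s\le K(\epsilon)$ on the range of integration. ∎

As an example, let $f(x)=\min_{i\le Q}\{a_i+L\|x-x_i\|\}$ with $x_i\in X$. Then $K(\epsilon)\le\kappa Q$, whatever the positions and depths of the $Q$ wells. The bounds below are then $Q$ times a power of a logarithm, while pure random search needs on average at least $(L/\epsilon)^d/(\kappa Q)$ evaluations.

## 3. First hitting time of the algorithm

Assumptions 1 and 2 are in force throughout this section. The plan is to show that each stage halves the bound on the error of the record. Fix $\eta$ with

$$L2^{-\beta(\ell-1)}\le\eta<L. \tag{8}$$

We first introduce the Markov chains that the algorithm follows between two changes of the record. For $a\in[0,\eta]$ let

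$$u(x)=\max\{h(x),\eta\},\qquad w_a(x)=\left(\frac{L}{u(x)+a}\right)^s .$$

Note that $\int w_a\,d\mu\le N(\eta)$. On $X$, the density of the candidate with respect to $\mu$ is

$$q(x,y)=\frac1{\kappa\ell}\sum_{i=0}^{\ell-1}2^{id}\,\mathbf 1\{\|x-y\|\le2^{-i}\}. \tag{9}$$

Define a Markov kernel $P_a$ and a bilinear form $\mathcal E_a$ on bounded Borel functions by

$$P_a\phi(x)=\phi(x)+\int[\phi(y)-\phi(x)]\min\left\{1,\frac{w_a(y)}{w_a(x)}\right\}q(x,y)\,\mu(dy),$$

$$\mathcal E_a(\phi,\psi)=\frac12\iint[\phi(x)-\phi(y)][\psi(x)-\psi(y)]\min\{w_a(x),w_a(y)\}\,q(x,y)\,\mu(dx)\mu(dy).$$

Since $q$ is symmetric,

$$\mathcal E_a(\phi,\psi)=\int\psi\,(\phi-P_a\phi)\,w_a\,d\mu. \tag{10}$$

We write $\mathcal E_a(\phi)=\mathcal E_a(\phi,\phi)$ and $\|\phi\|_\infty=\sup_X|\phi|$, and we set

$$b=2^{d+3}18^s\kappa .$$

For a random walk on a finite network, hitting times are at most the total weight times the effective resistance [8]. Here the total weight is at most $N(\eta)$. The first lemma says, in effect, that the resistance is $O(\ell^2)$ for every admissible $f$.

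**LEMMA 1.** *Let (8) hold and let $a\in[0,\eta]$. Every bounded Borel function $\phi$ that vanishes on $B_\eta$ satisfies*

$$\|\phi\|_\infty\le\ell\sqrt{b\,\mathcal E_a(\phi)}+b\ell\sup_{x\in X\setminus B_\eta}|\phi(x)-P_a\phi(x)| .$$

*Proof.* See the Appendix.

A bound for each fixed $a$ is not enough, because every new record changes the weights at a moment determined by the trajectory. Adaptive changes of this kind can alter the behavior of a random walk completely, even when they are bounded and monotone [1]. The second lemma therefore also controls how the hitting time depends on $a$.

**LEMMA 2.** *Let (8) hold. Let $V_a(x)$ be the expected time that the chain $P_a$, started at $x$, needs to enter $B_\eta$. Put $H=3b\ell^2N(\eta)$. For $0\le a\le a'\le\eta$,*

$$\|V_a\|_\infty\le H,\qquad \|V_{a'}-V_a\|_\infty\le3sb\ell H\,\frac{a'-a}\eta .$$

*Proof.* See the Appendix.

We can now return to the algorithm, with its record updated at every iteration. Let $\mathcal F_k$ denote the history up to iteration $k$.

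**LEMMA 3.** *Let (8) hold. Suppose that $\alpha=1/s$ and $t_k=2\eta$ for all $k\ge k_0$, and let $\tau=\min\{k\ge k_0:f_k^*\le f^*+\eta\}$. On the event $\{f_{k_0}^*\le f^*+2\eta\}$,*

$$E[\tau-k_0\mid\mathcal F_{k_0}]\le12sb^2\ell^3N(\eta).$$

*Proof.* The sequence $a_k=\min\{\eta,f^*+2\eta-f_k^*\}$, $k\ge k_0$, is nondecreasing and lies in $[0,\eta]$. For $k_0\le k<\tau$ we have $Y_k\notin B_\eta$ and

$$f(Y_k)-f_k^*+t_k=h(Y_k)+a_k .$$

By (3) and (4), a candidate $y\in X$ with $h(y)>h(Y_k)$ is accepted with probability

$$\left(\frac{h(Y_k)+a_k}{h(y)+a_k}\right)^s=\frac{w_{a_k}(y)}{w_{a_k}(Y_k)} .$$

Every other $y\in X$ is accepted with probability 1, and satisfies $w_{a_k}(y)\ge w_{a_k}(Y_k)$. So the conditional law of $Y_{k+1}$ is $P_{a_k}(Y_k,\cdot)$, and

$$E[V_{a_k}(Y_{k+1})\mid\mathcal F_k]=V_{a_k}(Y_k)-1 .$$

Consider the nonnegative process

$$W_k=V_{a_k}(Y_k)+3sb\ell H\,(1-a_k/\eta).$$

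By Lemma 2, replacing $a_k$ with $a_{k+1}$ lowers the second term by at least as much as it can raise the first. Therefore $E[W_{k+1}\mid\mathcal F_k]\le W_k-1$ for $k_0\le k<\tau$. Summing over $k$ gives

$$E[\tau-k_0\mid\mathcal F_{k_0}]\le W_{k_0}\le(1+3sb\ell)H\le4sb\ell H. \qquad ∎$$

The main result follows.

**THEOREM 1.** *Let Assumptions 1 and 2 hold and let $0<\epsilon\le L$. Consider a sweep with*

$$\alpha=\beta/d,\qquad t_0\ge L,\qquad J\ge\log_2(t_0/\epsilon),\qquad\ell\ge1+J/\beta ,$$

*and put $n_0=\lceil24\,s\,2^sb^2\ell^3N(\epsilon)\rceil$. Whatever the starting point and the earlier history, the probability that the record exceeds $f^*+\epsilon$ at the end of the sweep is at most*

$$J\,2^{-\lfloor n/n_0\rfloor}.$$

*Proof.* Number the stages from 0, so that $t_k=2\eta_j$ in stage $j$, where $\eta_j=t_02^{-j-1}$. Call stage $j$ successful if the record is at most $f^*+\eta_j$ at its end. Let $J'\le J$ be the least nonnegative integer with $t_02^{-J'}\le\epsilon$. It suffices that all stages $j<J'$ be successful.

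Fix $j<J'$ and suppose that all earlier stages were successful. Then stage $j$ starts with a record of at most $f^*+2\eta_j$; for $j=0$ this follows from $h\le L\le t_0$. If $\eta_j\ge L$, the stage is automatically successful.

Otherwise (8) holds for $\eta_j$, because $L2^{-\beta(\ell-1)}\le t_02^{-J}\le\eta_j$. Also $\eta_j>\epsilon/2$, so $N(\eta_j)\le2^sN(\epsilon)$. Apply Lemma 3 to the process in which stage $j$ is prolonged indefinitely. By Markov's inequality, each block of $n_0$ iterations ends with a record of at most $f^*+\eta_j$ with conditional probability at least $1/2$. Hence stage $j$ fails with conditional probability at most $2^{-\lfloor n/n_0\rfloor}$. Summing over $j$ completes the proof. ∎

With the least admissible $J$ and $\ell$, a single sweep therefore reaches $B_\epsilon$ with probability at least $1-\delta$ in

$$O\big(N(\epsilon)\,J^4\log(2J/\delta)\big)$$

iterations. The implied constant depends only on $X$ and $\beta$.

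The parameters in Theorem 1 depend on the problem. A doubling argument removes this dependence. The *universal algorithm* runs in rounds $r=1,2,\dots$. In round $r$ it considers every integer $i\ge1$ for which

$$n=\lfloor2^r/(i^34^i)\rfloor\ge1 .$$

For each such $i$ it sets $J=2^i$ and performs one sweep for each $v=1,\dots,iJ$, with

$$\frac1\alpha=\frac d2+\frac vJ,\qquad t_0=2^{J/2},\qquad\ell=1+\left\lceil\frac J{\alpha d}\right\rceil .$$

This prescription is deterministic and involves only $d$.

**THEOREM 2.** *Let Assumptions 1 and 2 hold. For every starting point and every $0<\epsilon\le L$, the universal algorithm satisfies*

$$E[T_\epsilon]\le C\,N(\epsilon)\,\big(2+|\log_2L|+|\log_2\epsilon|\big)^6,$$

*where $C$ depends only on $X$ and $\beta$.*

*Proof.* Round $r$ has at most $\sum_i iJ\cdot J\cdot2^r/(i^3J^2)\le2^{r+1}$ iterations.

Let $\Lambda=2+|\log_2L|+|\log_2\epsilon|$. Take the least integer $i$ with $i\ge s$ and $J=2^i\ge2\Lambda$. Then $J\le C\Lambda$, $t_0\ge L$ and $t_02^{-J}\le\epsilon$.

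Since $d/2\le s\le i$, one of the values $s'=1/\alpha$ used with this $i$ lies in $[s,s+1/J]$. As $X$ has diameter 1, (5) also holds with the smaller exponent $\beta'=d/s'$. The integral (6) for this exponent is at most

$$(L/\epsilon)^{1/J}N(\epsilon)\le2N(\epsilon).$$

Theorem 1 therefore applies to the corresponding sweep. Because $s'\le s+1$, it does so with $n_0\le CJ^3N(\epsilon)$.

Let $r_0$ be the least integer with $2^{r_0}\ge i^3J^2(i+2)n_0$. In every round $r\ge r_0$ this sweep has $n\ge(i+2)n_0$, so it fails with conditional probability at most $J2^{-i-2}=1/4$. Thus

$$E[T_\epsilon]\le\sum_{r\le r_0}2^{r+1}+\sum_{r>r_0}2^{r+1}4^{-(r-r_0)}\le6\cdot2^{r_0}\le Ci^4J^5N(\epsilon)\le C\Lambda^6N(\epsilon). \qquad ∎$$

## 4. Lower bounds

No lower bound can hold for all algorithms on a single function, since an algorithm might start at its minimum. The appropriate benchmark is the cost of solving all local perturbations of that function. The next theorem shows that this cost is at least of order $N(\epsilon)$ divided by a logarithm. Its proof is the standard hidden-well construction (compare [2]), included here in the form needed for randomized algorithms under Assumption 2.

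In the statement, an algorithm is any rule, possibly randomized, that chooses evaluation points $X_0,X_1,\dots$ from the values already observed. It may depend on $f$, $L$, $\beta$ and $\epsilon$.

**THEOREM 3.** *Let Assumptions 1 and 2 hold and let $0<\epsilon\le L$. There are functions $f_1,\dots,f_M$, with*

$$M\ge\frac{c\,N(\epsilon)}{1+\log(L/\epsilon)},$$

*that have the following properties.*

*(a) Each $f_i$ equals $f$ outside a ball, and these $M$ balls are disjoint.*

*(b) Each $f_i$ satisfies Assumption 2 with exponent $\beta$ and constant $4L$, and its integral (6) is at most $CN(\epsilon)$.*

*(c) For every algorithm and every $n$ there is an $i$ such that $P[T_\epsilon<n]\le n/M$ on $f_i$.*

*The positive constants $c$ and $C$ depend only on $X$ and $\beta$.*

*Proof.* Choose $\eta\in[\epsilon,L]$ with $\mu(B_\eta)(L/\eta)^s\ge K(\epsilon)/2$, and put $\rho=(4\eta/L)^{1/\beta}$. Let $y_1,\dots,y_M$ be a maximal subset of $B_\eta$ with mutual distances greater than $2\rho$. The balls $S(y_i,2\rho)$ cover $B_\eta$, so $M\kappa(2\rho)^d\ge\mu(B_\eta)$. Together with (7), this gives the bound on $M$. Define

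$$f_i(x)=\min\{f(x),\ f^*-2\eta+2L\|x-y_i\|^\beta\}.$$

If $\|x-y_i\|\ge\rho$, then (5) gives

$$h(x)\le2\eta+L\|x-y_i\|^\beta\le-2\eta+2L\|x-y_i\|^\beta .$$

This proves (a), with the balls $S(y_i,\rho)$.

Next, $f_i-\min f_i=\min\{h+2\eta,\,2L\|\cdot-y_i\|^\beta\}$. Both functions in this minimum satisfy (5) with constant $4L$, because $(v+v')^\beta\le2v^\beta+2v'^\beta$ for $\beta\le2$. Hence so does the minimum. Integrating the contribution of the second function in polar coordinates, we find that the integral (6) for $f_i$ is at most

$$4^sN(\epsilon)+2^s\kappa\,[1+s\log(2L/\epsilon)] .$$

By (7), this proves (b).

Finally, run the algorithm on $f$. Its first $n$ points meet at most $n$ of the balls, so some ball $S(y_i,\rho)$ is met with probability at most $n/M$. The runs on $f$ and $f_i$ agree until this ball is met. All $\epsilon$-optimal points of $f_i$ have values below $f^*$, so they lie in this ball. This proves (c). ∎

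If $f$ is $L$-Lipschitz and $\beta=1$, each $f_i$ is $2L$-Lipschitz. By Theorem 2, the universal algorithm is within logarithmic factors of every competitor on the family $f,f_1,\dots,f_M$, including competitors designed for that family.

We now show that the dependence of (3) on function values cannot be dropped. Call an algorithm *blind* if it proceeds as follows. At iteration $k$ it may restart at a point $X_{k+1}=Y_{k+1}\in X$ of its choice. Otherwise it chooses a radius $R_k>0$ and a nonincreasing function $\psi_k:R\to[0,1]$. It then draws $X_{k+1}$ uniformly in $S(Y_k,R_k)$ and, if this point is feasible, accepts it with probability $\psi_k(f(X_{k+1})-f(Y_k))$. All choices, including the starting point, may be randomized. They may depend on earlier points and on earlier acceptances and rejections, but not otherwise on $f$.

Random radii produce every isotropic step distribution with a radially nonincreasing density, including the Gaussian, the Cauchy and (9). With such steps, the class contains:

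- annealing with any deterministic temperatures, monotone or not;
- annealing whose temperature and step size are tuned on acceptance rates;
- pure descent and multistart.

Both the Metropolis function and (4) are allowed.

**THEOREM 4.** *Let $X=S(0,1/2)\subset R^d$, let $Q\ge2$ and $p\ge1$ be integers, and let $0<\epsilon\le Q^{-(p+2)^2}$. For every blind algorithm and every $n$ there is a 2-Lipschitz function such that, with $\beta=1$ and $L=2$,*

$$N(\epsilon)\le28^dQ^{d+1}[1+d\log(2/\epsilon)]\qquad\text{and}\qquad P[T_\epsilon<n]\le21\,d\,n\,Q^{-p}.$$

*Proof.* See the Appendix.

Take $\epsilon=Q^{-(p+2)^2}$ and ask for success with probability $1/2$ on all these functions. For $Q=2$, one sweep needs $O(\log^5(1/\epsilon)\log\log(1/\epsilon))$ iterations, while every blind algorithm needs at least a constant times

$$2^{\sqrt{\log_2(1/\epsilon)}} .$$

Thus no blind algorithm satisfies a bound that is polynomial in $N(\epsilon)$ and $\log(1/\epsilon)$. For fixed $p>d+1$ and $Q\to\infty$, the comparison is between $Q^{d+1}$, up to logarithms, and $Q^p$. The gap is then a power of $1/\epsilon$, and the ratio $p/(d+1)$ of the exponents can be made arbitrarily large.

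## 5. Conclusion

With a temperature proportional to the gap from a lowered record, steps on all scales and the acceptance function (4), simulated annealing is nearly optimal in the sense of Theorem 3 on every function satisfying Assumption 2. Its cost is bounded in terms of the volumes of the level sets, and no problem-dependent tuning is needed. Blind algorithms admit no comparable guarantee.

The results concern the best point found, rather than the distribution of $Y_k$. The constants grow at least exponentially with $d$, and the powers of the logarithm have not been optimized. The proof relies on the reversibility of $P_a$, so it does not cover the Metropolis function with a nonrandom $\alpha$ in (3). That case is left open.

## Appendix

### A. PROOF OF LEMMA 1

Fix $x\in X$ and let $C_i=x+2^{-i}(X-x)$ for $i\ge0$. By convexity these sets are nested, contain $x$, and start from $C_0=X$. The set $C_i$ has diameter $2^{-i}$, and $\mu(C_i)=2^{-id}$.

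Let $I$ be the least $i\ge0$ with $L2^{-\beta i}\le u(x)$. By (8), $I\le\ell-1$. We have

$$u(x)\le4L2^{-\beta i}\qquad(0\le i\le I).$$

For $I\ge1$ this follows from minimality and $\beta\le2$. For $I=0$ it follows from $u\le L$.

Inequality (5) remains true with $u$ in place of $h$. So $u(y)\le9L2^{-\beta i}$ for $y\in C_i$ and $i\le I$. Since $a\le\eta\le u(y)$, we obtain

$$w_a(y)\ge18^{-s}2^{id}\qquad(y\in C_i,\ i\le I). \tag{11}$$

For $y\in C_I$ we also have $u(y)\le3u(x)$, and hence

$$w_a(y)\ge3^{-s}w_a(x). \tag{12}$$

Let $\phi_i$ be the mean of $\phi$ over $C_i$. For $i<I$, Jensen's inequality and (11) give

$$\begin{aligned}(\phi_i-\phi_{i+1})^2&\le2^{d}\,2^{2id}\iint_{C_i\times C_i}[\phi(y)-\phi(z)]^2\,\mu(dy)\mu(dz)\\&\le2^d18^s\iint[\phi(y)-\phi(z)]^2\min\{w_a(y),w_a(z)\}\,2^{id}\,\mathbf 1\{\|y-z\|\le2^{-i}\}\,\mu(dy)\mu(dz).\end{aligned}$$

Summing over $i$ and using (9),

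$$\sum_{i<I}(\phi_i-\phi_{i+1})^2\le2^{d+1}18^s\kappa\ell\,\mathcal E_a(\phi)=\frac{b\ell}4\,\mathcal E_a(\phi).$$

By the Cauchy–Schwarz inequality,

$$\Big|\phi_I-\int\phi\,d\mu\Big|\le\frac\ell2\sqrt{b\,\mathcal E_a(\phi)}. \tag{13}$$

When $x=x^*$, every $y\in C_I$ satisfies $h(y)\le L2^{-\beta I}\le u(x^*)=\eta$. So $\phi_I=0$ in that case, and (13) bounds $|\int\phi\,d\mu|$. Applying (13) again, now for a general $x$, yields

$$|\phi_I|\le\ell\sqrt{b\,\mathcal E_a(\phi)} .$$

By (12) and the term $i=I$ of (9), the probability measure $P_a(x,\cdot)$ dominates $3^{-s}/(\kappa\ell)$ times the uniform distribution on $C_I$. This factor is at least $\gamma=1/(b\ell)$. Consequently

$$|\phi(x)|\le\gamma\ell\sqrt{b\,\mathcal E_a(\phi)}+(1-\gamma)\|\phi\|_\infty+|\phi(x)-P_a\phi(x)| .$$

Take the supremum over $x\in X\setminus B_\eta$. Since $\phi$ vanishes on $B_\eta$, the left side becomes $\|\phi\|_\infty$, and rearranging proves the lemma. ∎

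### B. PROOF OF LEMMA 2

Write $N=N(\eta)\ge1$. The weight $w_a$ is maximal on $B_\eta$, so (9) gives $P_a(x,B_\eta)\ge\mu(B_\eta)/(\kappa\ell)>0$ for all $x$. Thus $V_a$ is bounded. It vanishes on $B_\eta$ and satisfies $V_a-P_aV_a=1$ elsewhere. By (10),

$$\mathcal E_a(V_a,\psi)=\int\psi\,w_a\,d\mu \tag{14}$$

for every bounded $\psi$ vanishing on $B_\eta$. In particular $\mathcal E_a(V_a)\le N\|V_a\|_\infty$. Lemma 1 then gives

$$\|V_a\|_\infty\le\ell\sqrt{bN\|V_a\|_\infty}+b\ell\le\tfrac12\|V_a\|_\infty+\tfrac12b\ell^2N+b\ell .$$

Therefore $\|V_a\|_\infty\le H$ and $\mathcal E_a(V_a)\le NH$.

For the second assertion, put $\delta=s(a'-a)/\eta$ and $\phi=V_{a'}-V_a$. By subdividing $[a,a']$, we may assume that $\delta\le1/2$. Since $u\ge\eta$,

$$(1-\delta)w_a\le e^{-\delta}w_a\le w_{a'}\le w_a. \tag{15}$$

We bound the two terms that appear in Lemma 1.

First, by (15) the logarithms of $w_a(y)/w_a(x)$ and $w_{a'}(y)/w_{a'}(x)$ differ by at most $\delta$. The map $v\mapsto\min\{1,e^v\}$ is 1-Lipschitz, so the acceptance probabilities of $P_a$ and $P_{a'}$ also differ by at most $\delta$. As $0\le V_a\le H$, outside $B_\eta$ we have

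$$|\phi-P_{a'}\phi|=|P_{a'}V_a-P_aV_a|\le\delta H. \tag{16}$$

Second, (15) gives the inequalities of quadratic forms $0\le\mathcal E_a-\mathcal E_{a'}\le\delta\mathcal E_a$ and $\mathcal E_a\le2\mathcal E_{a'}$. Use (14) for both $a$ and $a'$, and then the Cauchy–Schwarz inequality for the form $\mathcal E_a-\mathcal E_{a'}$:

$$\begin{aligned}\mathcal E_{a'}(\phi)&=\int\phi\,(w_{a'}-w_a)\,d\mu+(\mathcal E_a-\mathcal E_{a'})(V_a,\phi)\\&\le\delta N\|\phi\|_\infty+\delta\sqrt{2NH\,\mathcal E_{a'}(\phi)}\\&\le\delta N\|\phi\|_\infty+\delta^2NH+\tfrac12\mathcal E_{a'}(\phi).\end{aligned}$$

Hence

$$\mathcal E_{a'}(\phi)\le2\delta N(\|\phi\|_\infty+\delta H). \tag{17}$$

Insert (16) and (17) into Lemma 1, applied with $a'$. Since $2b\ell^2N\le H$,

$$\|\phi\|_\infty\le\sqrt{\delta H(\|\phi\|_\infty+\delta H)}+b\ell\delta H\le\tfrac12\|\phi\|_\infty+(1+b\ell)\delta H .$$

Thus $\|\phi\|_\infty\le2(1+b\ell)\delta H\le3b\ell\delta H$, which is the required bound. ∎

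### C. PROOF OF THEOREM 4

The objective will be the distance to a Cantor-like set plus a very weak global trend. The trend keeps the level sets small, but it almost never changes a decision of a blind algorithm.

Let $\lambda=Q^{-p-2}$, so that $Q\lambda\le1/4$. Let $e_1$ be the first coordinate vector, and let $Z\subset X$ consist of the $Q^p$ points

$$\sum_{j=1}^p\sigma_j\lambda^je_1,\qquad\sigma_j\in\{0,\dots,Q-1\}.$$

Two points that share their first $j$ digits are at distance at most $Q\lambda^{j+1}$. Two points whose digits first differ at position $j$ are at distance at least $\lambda^j-Q\lambda^{j+1}\ge\lambda^j/2$. We need two remarks.

**REMARK 1.** A subset of $Z$ of diameter at most $v$ is a union of at most $Q$ sets of diameter at most $2Q\lambda v$.

*Proof.* We may suppose that the subset has at least two points. Let $j$ be the first position at which their digits do not all agree. Then $v\ge\lambda^j/2$. Grouping the points by their $j$th digit gives sets of diameter at most $Q\lambda^{j+1}\le2Q\lambda v$. ∎

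Let $F(x)=\operatorname{dist}(x,Z)$.

**REMARK 2.** If $y$ is uniform in a ball $S(x,R)$, then for every real $v$,

$$P[\,|F(y)-v|\le\lambda R\,]\le20\,d\,Q^{-p}.$$

*Proof.* The set $Z$ lies on the first axis. A point of $Z$ nearest to $y$ therefore either has its first coordinate in $[x_1-R,x_1+R]$, or is the closest point of $Z$ on one side of this interval. By Remark 1 there is a set of at most $Q+2\le2Q$ points $\zeta$ such that every $y\in S(x,R)$ satisfies

$$\big|F(y)-\|y-\zeta\|\big|\le4Q\lambda R$$

for one of them. The event in question is thus covered by at most $2Q$ spherical shells of thickness at most $10Q\lambda R$.

The part of any sphere inside $S(x,R)$ lies on the boundary of a convex subset of $S(x,R)$. Its area is therefore at most that of $\partial S(x,R)$, which equals $d\,m(S(x,R))/R$. So each shell has probability at most $10dQ\lambda$, and the total is at most $20dQ^2\lambda=20dQ^{-p}$. ∎

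For $z\in Z$ define

$$f_z(x)=F(x)+\lambda\|x-z\| .$$

This function is 2-Lipschitz and has minimum value 0 at $z$.

We first bound $N(\epsilon)$. If $f_z(x)\le\eta$, then $x$ lies within $\eta$ of $Z\cap S(z,\eta+\eta/\lambda)$, a set of diameter at most $3\eta/\lambda$. By Remark 1, $B_\eta$ is covered by $Q$ balls of radius $7Q\eta$. Hence $\mu(B_\eta)\le Q(14Q\eta)^d$ and $K(\epsilon)\le28^dQ^{d+1}$. The first assertion now follows from (7), for every $z$.

Next, the $\epsilon$-optimal points of $f_z$ lie in $S(z,\epsilon/\lambda)$. Since $\epsilon/\lambda\le\lambda^{p+1}\le\lambda^p/8$, these $Q^p$ balls are disjoint. Run the algorithm on $F$. The points $X_0,\dots,X_{n-1}$ meet at most $n$ of the balls. We can therefore fix $z$ whose ball is met with probability at most $nQ^{-p}$.

Couple the runs on $F$ and $f_z$ by giving them the same random numbers. In particular, both accept a feasible candidate with increment $\Delta$ exactly when $U_k\le\psi_k(\Delta)$, for a common uniform variable $U_k$. Because the algorithm is blind, the two runs make identical choices as long as their decisions have agreed.

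Suppose that the decisions agree before iteration $k$ and that this iteration is not a restart. Condition on the past and on $R_k$, $\psi_k$ and $U_k$. The candidate is still uniform in $S(Y_k,R_k)$. The set of accepted increments is empty, the whole line, or a half-line with some endpoint $\vartheta$. The increments of $F$ and $f_z$ differ by at most $\lambda R_k$. So the decisions can differ only in the half-line case, and only if

$$|F(X_{k+1})-F(Y_k)-\vartheta|\le\lambda R_k .$$

By Remark 2, this has probability at most $20dQ^{-p}$.

The two runs therefore produce the same first $n$ points except with probability at most $20dnQ^{-p}$. On $f_z$ it follows that

$$P[T_\epsilon<n]\le nQ^{-p}+20\,d\,n\,Q^{-p}\le21\,d\,n\,Q^{-p}. \qquad ∎$$
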